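# Cooperative Bandit Gradients in $N^{1+o(1)}$ Turns from One Scheduled Reward per Turn

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $N$ players want to maximize the sum of their rewards, that every reward depends on all the actions, and that messages are unaltered reward values. We ask how long it takes to learn one gradient of the sum when actions have bounded dimension and each player takes in one reward per turn. With independent perturbations, as in the algorithm of Bistritz and Bambos, an estimate at a fixed base point needs $\Omega(N^2)$ turns, even for noiseless linear rewards.

We construct deterministic $\pm1$ perturbations that need only $N^{1+o(1)}$ turns for smooth noiseless rewards, provided that the players have identities and a common clock and can choose whom to listen to. The exponent is optimal even for a centralized learner. For Gaussian linear rewards with Gaussian noise, the error is asymptotically the smallest among non-adaptive schemes of the same bandwidth. The bound $N^{1+o(1)}$ also holds, with polylogarithmic memory, on Markov graphs in which every edge of a known expander appears frequently.

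The construction uses a large subset of $\mathbb Z_Q^b$ in which few linear equations isolate each point. For prime moduli we determine the optimal overhead of such sets, which is $(\ln N)^{(1/2+o(1))\sqrt{\log_2N}}$.

## 1 Introduction

In the cooperative bandit problem of Bistritz and Bambos [1], each player perturbs its action and correlates the perturbation with the rewards that reach it over a network. Rewards older than $M$ turns are deleted. Section 8.1 of [1] considers sparse communication, in which a player receives and stores only a few rewards. Their analysis is asymptotic, and does not say how much time this sparsity costs in a large team.

The cost appears to be a factor of $N$. Player $n$ needs its own effect on each of $N$ rewards, and every reward mixes the perturbations of $N$ players. Separating them seems to take $N$ samples of each reward, or $N^2$ turns at one sample per turn. Letting the players explore one at a time also takes $N^2$ turns, unless the memory is large.

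We prove that $N^2$ turns are necessary for independent perturbations, and that coordination removes almost all of the loss. Our example is an $N\times N^{1+o(1)}$ sign matrix with the following property. For every row, the columns can be divided into at least $N$ blocks, on each of which that row is balanced and orthogonal to all the other rows. A player listens to one peer during each of its blocks, and the perturbations of everybody else cancel.

The table gives the number of turns needed to halve the mean squared error of the gradient for scalar actions and noiseless Gaussian linear rewards. Except in the last row, each player takes in one reward per turn, and the perturbations and schedule do not depend on the rewards.

| Scheme | Turns |
|---|---|
| I.i.d. perturbations, independent of the schedule, any memory | $\Omega(N^2)$ |
| Any perturbations, listening to independent uniformly random peers | $\Omega(N^2)$ |
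| Algorithm 1 below, complete graph, $M=1$ | $N^{1+o(1)}$ |
| Any perturbations and schedule, $M\le\sqrt N$ | $\Omega(N\ln N/\ln\ln N)$ |
| An adaptive centralized learner | $\Omega(N)$ |

These are bounds on gradient estimation. We do not claim a quadratic bound on the convergence time of adaptive algorithms, which might signal through their actions. The restriction to unaltered rewards, taken from [1], also matters, since players who can send partial sums can add their rewards along a tree.

### 1.1 Related Work

Tang, Ren and Li [2] give complexity bounds for the same optimization problem with independent perturbations. In their general algorithm each player forwards an array of $N$ entries in every iteration. The one-point estimator and the shrinking of the action set are due to Spall [3] and Flaxman, Kalai and McMahan [4]. Bhatnagar et al. [5] replace random signs by Hadamard sequences. Those are orthogonal over a full period, which a listener would have to spend on each peer. Canceling interference by scheduling what a receiver hears is also the idea of blind interference alignment [6].

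Recovering each coordinate from many disjoint sets of measurements is the defining property of PIR codes [7], which are closely related to locally decodable codes [8]. Asi and Yaakobi [9] obtain $N$ recovery sets at length $N^{1+o(1)}$ over finite fields, but rewards are formed in real arithmetic. The subcube code [10] works over the reals and has length $N^{\log_23}$. We also ask for sign entries and orthogonality, because these give the optimal error under noise.

The closest construction is that of matching vector codes [11, 12]. It isolates a character by one linear equation, and for prime moduli this forces roughly quadratic length. We allow $O(\ln\ln N)$ equations. Our points lie on Behrend's spheres [13], which have also been used to build matching vectors [14]. The new step is Lemma 1, in which each equation doubles the number of verified digits.

The superlinear lower bound adapts the sampling argument of Katz and Trevisan [8]. The proof of Theorem 4 combines monomial counting, as in [15], with a Fourier iteration on hyperplanes in the style of [16].

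## 2 Problem Formulation

Player $n\in[N]$ has a compact convex action set $\mathcal A_n\subset\mathbb R^{d_n}$ containing a ball of radius $r$ around $\theta_n$. Let $d=\max_nd_n$, and let $D$ be the diameter of $\mathcal A=\prod_n\mathcal A_n$. Each reward $u_m:\mathcal A\to\mathbb R$ has an $L$-Lipschitz gradient, with $L>0$. The objective is $W=\sum_mu_m$. The players know $N$, their own indices and the time. Rewards are noiseless unless stated otherwise.

Throughout, $N$ is sufficiently large, $o(1)$ refers to $N\to\infty$, and
$$\psi(N)\triangleq\tfrac12\sqrt{\log_2N}\,\ln\ln N .$$
In particular, $e^{\psi(N)}=N^{o(1)}$.

**Definition 1 (Probing scheme).** Fix a base point $x\in\mathcal A$ and a radius $0<\delta\le r$, and let $x^\delta=(1-\delta/r)x+(\delta/r)\theta$. In turn $t\in[T]$, player $n$ plays $x_n^\delta+\delta Z_n(t)\in\mathcal A_n$, where $\|Z_n(t)\|\le1$. Player $m$ then measures its reward $u_m(t)$.

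Let $S_{n,m}$ be the set of turns $t$ for which $u_m(t)$ reaches player $n$, with $S_{n,n}=[T]$. The probes $Z$ and the schedule $S$ may be random, but the pair $(Z,S)$ is independent of the reward functions and of any measurement noise. From $(Z,S)$ and the values it has received, player $n$ computes an estimate $\hat g_n$ of $\nabla_{x_n}W(x)$.

The scheme has *bandwidth* $B\ge1$ and *memory* $M$ if each player takes in at most $B$ values per turn, and $u_m(t)$ can be delivered only in turns $t,\dots,t+M-1$. Hence, for all $n$ and $t$,
$$\sum_{m\ne n}|S_{n,m}|\le BT,\qquad |\{m\ne n:t\in S_{n,m}\}|\le BM. \tag{1}$$

**Definition 2 (Gaussian benchmark).** Let $\mathcal A_n=[-1,1]$, $x=\theta=0$ and $u_m(y)=\langle a_m,y\rangle$. The measurements are
$$u_m(t)=\delta\langle a_m,Z(t)\rangle+\sigma\xi_m(t),$$
where all $a_{m,n}$ and $\xi_m(t)$ are independent standard Gaussians and $\sigma\ge0$. Put $\nu=\sigma^2/\delta^2$ and $g=\sum_ma_m$. The *risk* of a scheme is $\mathcal R=N^{-2}\,\mathbb E\|\hat g-g\|^2$. The estimate $\hat g=0$ has risk 1.

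**Definition 3 (Design).** A *$(k,q)$-design* consists of signs $z_n(t)\in\{\pm1\}$, for $n\in[N]$ and $t\in[kq]$, and of a partition of $[kq]$ for each $n$ into $k$ blocks of size $q$. Every block $F$ of player $n$ must satisfy
$$\sum_{t\in F}z_n(t)=0,\qquad\sum_{t\in F}z_n(t)z_j(t)=0\quad\text{for all }j\ne n. \tag{2}$$

Repeating a design increases $k$ and leaves $q$ unchanged. We obtain designs from the following objects.

**Definition 4 (Isolating family).** An *isolating family* in a finite abelian group $\Gamma$ consists of characters $\chi_1,\dots,\chi_N$ and subgroups $H_1,\dots,H_N$ such that $\chi_j|_{H_n}\ne\chi_n|_{H_n}$ whenever $j\ne n$. Its *overhead* is
$$K=\max\{|\Gamma|/N,\ |H_1|,\dots,|H_N|\}.$$

Equivalently, $\chi_n$ is orthogonal to all the other $\chi_j$ on every coset of $H_n$. If every $H_n$ has at least $N$ cosets, then the period $|\Gamma|$ equals $KN$.

## 3 Algorithm and Main Results

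Lemma 2 below gives a design with $k\ge N$ whose length satisfies
$$T_0=kq\le Ne^{(1+o(1))\psi(N)}.$$

**Algorithm 1 (player $n$).** For each $i=1,\dots,d$, run a phase of $\lfloor T/d\rfloor$ turns.

1. Repeat the design as many whole times as fit in the phase. Use $Z_n(t)=z_n(t)e_i$ if $i\le d_n$. Use $Z_n(t)=0$ otherwise, and in any leftover turns.
2. Deal the blocks of player $n$ equally among all $N$ players, discarding fewer than $N$ blocks. Let $I_{n,m}$ be the union of the blocks dealt to $m$. These sets have a common size $I$.
3. Listen to player $m$ during $I_{n,m}$. If $i\le d_n$, accumulate the sum
$$\hat g_{n,i}=\frac1{\delta(I+\nu)}\sum_{m=1}^N\sum_{t\in I_{n,m}}z_n(t)u_m(t), \tag{3}$$
where $\nu=0$ for noiseless rewards.

**Theorem 1.** *On the complete graph, Algorithm 1 is a deterministic probing scheme with $B=M=1$.*

1. *For noiseless rewards and $T\ge dT_0$,*
$$\|\hat g-\nabla W(x)\|\le C_1\delta,\qquad C_1\triangleq NL\left(\tfrac12N\sqrt{dN}+D/r\right). \tag{4}$$
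2. *In the Gaussian benchmark with $T>2T_0$, its risk is at most $\frac{N\nu}{N\nu+T-2T_0}$. Every probing scheme with $B=1$, whatever its memory, has risk at least $\left(1-\frac1N\right)^2\frac{N\nu}{N\nu+T}$.*

The length in part 1 does not depend on $\delta$, so any accuracy is available in $dT_0$ turns. The bounds in part 2 agree up to a factor $1+o(1)$ when $T/T_0\to\infty$, uniformly in the noise level.

Next, let $G(t)$ be an ergodic Markov chain of undirected graphs with a connected union, independent of the rewards and actions. Suppose that the players know a connected spanning subgraph $G_0$ of the union. Suppose also that they know an integer $\tau$ such that, from every state, each edge of $G_0$ appears in the next $\tau$ turns with probability at least $\frac12$. Such a $\tau$ exists because the chain is finite and irreducible. Let $R$ be the routing number of $G_0$, recalled in Section 11.

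**Theorem 2.** *For noiseless rewards and $0<\alpha\le\frac12$, there is a probing scheme on $G(t)$ with*
$$B=1,\qquad M=O\big(R\tau\ln(dN/\alpha)\big),\qquad T\le dMNe^{(2+o(1))\psi(N)},$$
*that satisfies (4) with probability at least $1-\alpha$. Each player follows a precomputed schedule, broadcasts one reward per turn, and holds at most two rewards besides its running sums.*

If $G_0$ is a regular expander and $d,\tau,\alpha$ are fixed, then $M=O(\ln^3N)$ and $T=N^{1+o(1)}$. Repeating the scheme gives an optimization algorithm.

**Corollary 1.** *In epoch $j$, apply Theorem 2 at $X^j$ with failure probability $\alpha/(2j^2)$ and radius $\delta_j=\min\{r,NLD/(4C_1j^2)\}$. Then set*
$$X_n^{j+1}=\Pi_{\mathcal A_n}\big(X_n^j+\hat g_n/(NL)\big).$$
*With probability 1, $X^j$ converges to the set of stationary points of $W$ on $\mathcal A$. If $W$ is concave, then with probability at least $1-\alpha$, for all $J\ge1$,*
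$$\max_{\mathcal A}W-W\Big(\frac1J\sum_{j=1}^JX^{j+1}\Big)\le\frac{NLD^2}J.$$

The next theorem shows that the probes and the schedule both have to be coordinated, and that the factor $N^{o(1)}$ cannot be replaced by a constant.

**Theorem 3.** *In the Gaussian benchmark, for every $\sigma\ge0$:*

1. *$\mathcal R\ge1-T/N$, even for a centralized learner that sees all rewards and chooses the probes adaptively.*
2. *Consider a probing scheme of bandwidth $B$ in which $Z$ and $S$ are independent. Suppose that either the probe sequences of the players are exchangeable, or, for each $m$, the law of $S_{n,m}$ is the same for all $n\ne m$. Then*
$$\mathcal R\ge1-\frac1N-\frac{BT}{N(N-1)}.$$
3. *Every probing scheme with $BM\le\sqrt N$ and $\mathcal R\le\frac12$ has $BT\ge cN\ln N/\ln\ln N$, for an absolute constant $c>0$.*

Part 2 covers the perturbations and forwarding protocols of [1] at a fixed base point, however the received values are weighted or processed. Our last result measures how far isolating families can be improved.

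**Theorem 4.** *The least overhead of an isolating family of size $N$ in a group $\mathbb Z_p^b$, over all primes $p$ and all $b$, is*
$$e^{(1+o(1))\psi(N)}=(\ln N)^{(1/2+o(1))\sqrt{\log_2N}}.$$
*In an arbitrary finite abelian group, every isolating family satisfies $\ln K\ge\sqrt{(\ln N)/8}-\frac1{16}$.*

## 4 Lemma 1 - Isolating a Point on a Sphere

The tangent hyperplane isolates a point on a sphere, but its equation involves numbers of about twice as many digits as the coordinates. We split it into a few equations that can be checked with a much smaller modulus.

**Lemma 1.** *Let $\ell\ge1$ and $Q\ge\ell2^{\ell+2}$ be integers, and let $s=\lceil\log_2(\ell+1)\rceil$. For every $y\in\{0,\dots,2^\ell-1\}^\ell$ there are $v_1,\dots,v_s\in\mathbb Z^\ell$ such that $y'=y$ is the only $y'\in\mathbb Z^\ell$ satisfying*
$$\|y'\|=\|y\|\qquad\text{and}\qquad\langle v_i,y-y'\rangle\equiv0\pmod Q\quad\text{for all }i.$$

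*Proof.* Put $w_i=\max\{1,2^{\ell+1-2^i}\}$. Then $w_0=2^\ell$, $w_s=1$, $w_{i+1}$ divides $w_i$, and
$$w_i^2\le2^{\ell+1}w_{i+1}. \tag{5}$$
Let $\rho_i$ be the vector of remainders of $y$ modulo $w_i$, so that $\rho_0=y$ and $\rho_s=0$. Define
$$v_{i+1}=(\rho_i-\rho_{i+1})/w_{i+1}.$$
This is an integer vector with entries in $[0,w_i/w_{i+1})$.

Let $y'$ satisfy the conditions, and write $\Delta=y-y'$. We prove by induction that
$$\|\Delta\|^2=2\langle\rho_i,\Delta\rangle\qquad\text{for }i=0,\dots,s. \tag{6}$$
For $i=0$ this is the equality of the norms. If (6) holds for some $i<s$, then $\|\Delta\|\le2\|\rho_i\|<2\sqrt\ell\,w_i$. Therefore
$$|\langle v_{i+1},\Delta\rangle|\underset{(a)}<\frac{2\ell w_i^2}{w_{i+1}}\underset{(b)}\le\ell2^{\ell+2}\le Q,$$
where (a) is the Cauchy-Schwarz inequality and (b) uses (5). The inner product is a multiple of $Q$, so it is zero. Since $\rho_{i+1}=\rho_i-w_{i+1}v_{i+1}$, we obtain (6) for $i+1$. At $i=s$, (6) gives $\Delta=0$. ∎

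## 5 Lemma 2 - Locally Orthogonal Signs

**Lemma 2.**

1. *There is an isolating family of size $N$ in a group $\mathbb Z_Q^b$ with overhead $K\le e^{(1+o(1))\psi(N)}$. The modulus $Q$ can be chosen to be a prime, or to be a power of two.*
2. *There is a $(k,q)$-design with $k\ge N$ and length $T_0=kq\le Ne^{(1+o(1))\psi(N)}$.*

*Proof.* Let $\ell=\lceil\sqrt{\log_2N}\rceil$ and choose $Q\in[\ell2^{\ell+2},\ell2^{\ell+3}]$. This interval contains a power of two, and by Bertrand's postulate it contains a prime.

Let $y_n$ be the vector of the $\ell$ digits of $n-1$ in base $2^\ell$. These vectors are distinct. Since $\|y_n\|^2<Q^2$, we can write $\|y_n\|^2=c_n+Qc_n'$ with integers $0\le c_n,c_n'<Q$. In $\Gamma=\mathbb Z_Q^{\ell+3}$ define
$$\lambda_n=(1,c_n,c_n',y_n),\qquad\chi_n(\gamma)=e^{2\pi\mathrm i\langle\lambda_n,\gamma\rangle/Q}.$$
Let $H_n$ be generated by $e_1,e_2,e_3$ and the vectors $(0,0,0,v_i)$, where $v_1,\dots,v_s$ are given by Lemma 1 for $y_n$.

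Suppose that $\chi_j$ and $\chi_n$ agree on $H_n$. The generators $e_2,e_3$ give $\|y_j\|=\|y_n\|$, and the last $s$ generators give the congruences of Lemma 1. Hence $j=n$, so the family is isolating. Using $\ell^2\le\log_2N+2\ell$ and $s\le\log_2\ell+2$, we get
$$\ln\frac{|\Gamma|}N=(\ell+3)\ln Q-\ln N\le\ell\ln\ell+O(\ell),$$
$$\ln|H_n|\le(s+3)\ln Q\le\ell\ln\ell+O(\ell).$$
Since $\ell\ln\ell=(1+o(1))\psi(N)$, part 1 follows.

For part 2, take $Q$ to be a power of two. Let $f:\mathbb Z_Q\to\{\pm1\}$ equal $1$ exactly on $\{0,\dots,Q/2-1\}$, so that $f(a+Q/2)=-f(a)$. Index the turns by $\gamma\in\Gamma$ and set
$$z_n(\gamma)=f(\langle\lambda_n,\gamma\rangle).$$

Fix a coset of $H_n$. Translation by $(Q/2)e_1$ permutes the coset and changes the sign of $z_n$. Thus $z_n$ sums to zero on it.

For $j\ne n$, the image of $H_n$ under $h\mapsto\langle\lambda_j-\lambda_n,h\rangle$ is a nonzero subgroup of $\mathbb Z_Q$, so it contains $Q/2$. Choose $h\in H_n$ with this image and put $h'=h-\langle\lambda_n,h\rangle e_1\in H_n$. Both labels have first coordinate 1, so
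$$\langle\lambda_n,h'\rangle=0,\qquad\langle\lambda_j,h'\rangle=Q/2.$$
Translation by $h'$ permutes the coset, preserves $z_n$ and changes the sign of $z_j$. Therefore (2) holds on every coset of $H_n$.

Let $q=\max_n|H_n|$. All the group orders are powers of two, so the cosets of each $H_n$ can be merged into blocks of size exactly $q$. Repeat the sequence $\lceil Nq/|\Gamma|\rceil$ times. Each player then has at least $N$ blocks, and the length is at most $Nq+|\Gamma|\le2NK$. ∎

### 5.1 The Length for a Moderate Team

Lemma 2 is an asymptotic statement. For moderate $N$, a simpler design is shorter. It uses the subcubes of Reed's majority-logic decoder [17].

Take $N=10000$, the team size in the storage example of [1]. Since $\binom{19}5=11628$, the players can have distinct labels $\lambda_n\in\mathbb Z_2^{19}$ of weight 5. Put $z_n(\gamma)=(-1)^{\langle\lambda_n,\gamma\rangle}$, and let $H_n$ consist of the vectors supported inside the support of $\lambda_n$.

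For $j\ne n$, some coordinate is in the support of $\lambda_n$ but not in that of $\lambda_j$. Flipping it changes $z_n$ and preserves $z_j$. So (2) holds on each of the $2^{14}\ge N$ cosets of $H_n$.

With this design, Algorithm 1 finds the gradient of noiseless linear rewards exactly in $2^{19}=524288$ turns. At the same length and bandwidth, Theorem 3 shows that independent perturbations have risk above $0.99$.

## 6 Lemma 3 - Risk of a Schedule

In the Gaussian benchmark, for $V\subseteq[T]$ let $P_V$ be the orthogonal projection onto $\operatorname{span}\{Z(t):t\in V\}\subseteq\mathbb R^N$. Put $\phi_n(V)=\|P_Ve_n\|^2$. This number lies in $[0,1]$, is nondecreasing in $V$, and satisfies
$$\sum_{n=1}^N\phi_n(V)=\operatorname{rank}P_V\le|V|. \tag{7}$$

**Lemma 3.** *Every probing scheme satisfies*
$$1-\mathcal R\le\frac1{N^2}\sum_{n,m}\mathbb E\,\phi_n(S_{n,m}). \tag{8}$$
*If $\nu>0$, it also satisfies*
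$$\mathcal R\ge\frac1{N^2}\sum_{n,m}\mathbb E\,\frac{\nu}{\nu+|S_{n,m}|}. \tag{9}$$

*Proof.* Fix $n$ and condition on $(Z,S)$, which does not change the law of the rewards. The mean squared error of $\hat g_n$ is at least the expected conditional variance of $g_n=\sum_ma_{m,n}$, given any information that includes the observations of player $n$.

For (8), reveal the noise. Player $n$ then knows exactly the vectors $P_{S_{n,m}}a_m$. Given these, the $a_m$ are independent, and $a_{m,n}$ has variance $1-\phi_n(S_{n,m})$.

For (9), reveal instead all $a_{m,j}$ with $j\ne n$. The remaining observations of $a_{m,n}$ are $Z_n(t)a_{m,n}+\sqrt\nu\,\xi_m(t)$ for $t\in S_{n,m}$. The $a_{m,n}$ are again conditionally independent, with variances
$$\frac{\nu}{\nu+\sum_{t\in S_{n,m}}Z_n(t)^2}\ge\frac\nu{\nu+|S_{n,m}|}.$$
In both cases, summing over $m$ and $n$ completes the proof. ∎

## 7 Proof of Theorem 1

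*Proof.* For each $n$ the sets $I_{n,m}$ are disjoint, and every reward is used in the turn in which it is measured. Hence $B=M=1$. If $T\ge dT_0$, then $I\ge q$.

Consider phase $i$. Let $\partial_{j,i}$ be the derivative in coordinate $i$ of player $j$. Since $\|Z(t)\|^2\le N$,
$$u_m(t)=u_m(x^\delta)+\delta\sum_{j:\,d_j\ge i}z_j(t)\,\partial_{j,i}u_m(x^\delta)+\epsilon_m(t),\qquad|\epsilon_m(t)|\le\tfrac12L\delta^2N.$$
Multiply by $z_n(t)/(\delta I)$ and sum over $I_{n,m}$. By (2), the constant term and all terms with $j\ne n$ vanish. Summing over $m$ gives
$$|\hat g_{n,i}-\partial_{n,i}W(x^\delta)|\le\tfrac12L\delta N^2. \tag{10}$$
There are at most $dN$ coordinates, and $\|\nabla W(x^\delta)-\nabla W(x)\|\le NL\delta D/r$. This proves (4).

In the Gaussian benchmark, the same cancellation gives
$$\hat g_n-g_n=\sum_{m=1}^N\frac{-\nu a_{m,n}+\sqrt\nu\sum_{t\in I_{n,m}}z_n(t)\xi_m(t)}{I+\nu}.$$
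The summands are independent and centered, each with variance $\nu/(I+\nu)$. So $\mathcal R=\nu/(I+\nu)$. Steps 1 and 2 of the algorithm discard at most $T_0$ and $Nq\le T_0$ turns respectively. Therefore $I\ge(T-2T_0)/N$, which gives the upper bound.

For any scheme with $B=1$ and $\nu>0$, drop the terms $m=n$ from (9). Convexity and (1) give
$$\mathcal R\ge\frac{N-1}N\cdot\frac{\nu}{\nu+T/(N-1)}\ge\Big(1-\frac1N\Big)^2\frac{N\nu}{N\nu+T}.$$
For $\nu=0$ the lower bound is trivial. ∎

## 8 Proof of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Repeat the design $q+1$ times, and call its columns *slots*. Each player now has at least $N(q+1)$ blocks. Since $q\le T_0/N$, the number of slots is
$$T_1=(q+1)T_0\le Ne^{(2+o(1))\psi(N)}.$$

Go through the pairs $(n,m)\in[N]^2$ in any order. For each pair, choose a block $I_{n,m}$ of player $n$ that is not yet used by $n$ and is disjoint from all the blocks $I_{n',m}$ already chosen. The first condition excludes at most $N-1$ blocks. The second excludes at most $(N-1)q$, because each slot lies in exactly one block of $n$. So a choice is always available.

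In each slot, every player now requests at most one reward, and every reward is requested by at most one player. Extend these requests to a permutation of $[N]$. Fix $R$ matchings of $G_0$ whose successive swaps carry out this permutation.

Give each matching a window of
$$w=\tau\lceil\log_2(dT_1RN/\alpha)\rceil$$
turns, so that a slot lasts $M=Rw$ turns. The players hold their probes throughout the slot and route the rewards of its first turn. In a window, each player broadcasts the value it held at the start and listens only to its partner in the matching. If their edge appears at least once, the two swap values at the end of the window.

By the Markov property, a given edge is absent for a whole window with probability at most $2^{-w/\tau}$. The $d$ phases involve at most $dT_1RN$ swaps. Thus all swaps succeed with probability at least $1-\alpha$. On this event each player can form (3) with $I=q$, and the proof of (10) gives (4).

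The length is $dT_1M$. Since $T_1\le N^2$ and $R\le3N$ by Theorem 5, we have $w=O(\tau\ln(dN/\alpha))$. ∎

*Proof of Corollary 1.* We use the standard analysis of inexact projected gradient ascent. Write $\Lambda=NL$, $x=X^j$, $x^+=X^{j+1}$ and $\varepsilon_j=\|\hat g-\nabla W(x)\|$. For every $y\in\mathcal A$, the projection satisfies
$$\langle\hat g,y-x^+\rangle\le\Lambda\langle x^+-x,y-x^+\rangle.$$
Smoothness gives $W(x^+)\ge W(x)+\langle\nabla W(x),x^+-x\rangle-\frac\Lambda2\|x^+-x\|^2$. Together these yield
$$W(x)+\langle\nabla W(x),y-x\rangle-W(x^+)\le\tfrac\Lambda2\big(\|y-x\|^2-\|y-x^+\|^2\big)+\varepsilon_jD. \tag{11}$$

A successful epoch has $\varepsilon_j\le\Lambda D/(4j^2)$. By the Borel-Cantelli lemma, almost surely only finitely many epochs fail. Taking $y=x$ in (11) and summing then shows that $\|X^{j+1}-X^j\|\to0$. Every limit point therefore satisfies $x=\Pi_{\mathcal A}(x+\nabla W(x)/\Lambda)$, which is stationarity. Compactness gives the first claim.

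With probability at least $1-\alpha$ no epoch fails, and then $\sum_j\varepsilon_jD\le\Lambda D^2/2$. If $W$ is concave and $y$ is a maximizer, the left side of (11) is at least $W(y)-W(x^+)$. Summing over $j\le J$ and applying Jensen's inequality gives the second claim. ∎

## 9 Proof of Theorem 3

*Proof.* **Part 1.** Reveal the noise and the internal randomness of the learner. Each turn then reveals the inner products of all the $a_m$ with one vector determined by the past. By induction on the turns, the $a_m$ are conditionally independent Gaussians with covariance $\mathrm{Id}-P$, where $P$ projects onto the span of the probes so far. The final conditional covariance of $g$ is $N(\mathrm{Id}-P)$, whose trace is at least $N(N-T)$.

**Part 2.** The terms $m=n$ contribute at most $N$ to the sum in (8). If the probe sequences are exchangeable, (7) gives $\mathbb E\phi_n(V)\le|V|/N$ for each fixed $V$. By independence and (1), the terms $m\ne n$ then contribute at most $BT$.

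In the other case, let $V_m$ be independent of $Z$ and have the common law of the sets $S_{n,m}$ with $n\ne m$. Then
$$\sum_m\sum_{n\ne m}\mathbb E\phi_n(V_m)\underset{(a)}\le\sum_m\mathbb E|V_m|=\frac1{N-1}\sum_n\sum_{m\ne n}\mathbb E|S_{n,m}|\underset{(b)}\le\frac{NBT}{N-1},$$
where (a) is (7) and (b) is (1). In both cases the claim follows from (8).

**Part 3.** Put $\beta=BT/N$. Part 1 gives $T\ge N/2$, and we may assume that $\beta\le\ln N$. By (8), we can fix a realization of $(Z,S)$ with $\sum_{n,m}\phi_n(S_{n,m})\ge N^2/2$.

Call a pair $(n,m)$ *good* if
$$m\ne n,\qquad\phi_n(S_{n,m})\ge\tfrac14,\qquad|S_{n,m}|\le16\beta.$$
At least $N^2/4$ pairs satisfy the second condition. At most $N\le N^2/16$ violate the first, and by (1) at most $N^2/16$ violate the third. So at least $N^2/8$ pairs are good. It follows that at least $N/16$ players $n$ each have at least $N/16$ good pairs $(n,m)$.

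Fix such a player. The sets $S_{n,m}$ of its good pairs are nonempty. By (1), each meets at most $16\beta BM$ of them, itself included. We can therefore choose greedily at least
$$\frac N{256\beta BM}\ge\frac{\sqrt N}{256\ln N}$$
of these sets that are pairwise disjoint.

Form a random set $V$ by including each turn independently with probability $N/(256T)\ge1/(256\beta)$. Suppose that $(256\beta)^{16\beta}\le N^{1/4}$. Then each of the disjoint sets lies in $V$ with probability at least $N^{-1/4}$, independently of the others. For large $N$, at least one of them lies in $V$ with probability at least $\frac12$, and in that case $\phi_n(V)\ge\frac14$. Hence, by (7),
$$\frac N{128}=\frac N{16}\cdot\frac12\cdot\frac14\le\mathbb E\sum_n\phi_n(V)\le\mathbb E|V|=\frac N{256},$$
a contradiction. So $16\beta\ln(256\beta)>\frac14\ln N$. Since $\beta\le\ln N$, this gives $\beta\ge c\ln N/\ln\ln N$. ∎

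## 10 Proof of Theorem 4

The upper bound is part 1 of Lemma 2. For the lower bounds, fix an isolating family and write $\kappa=\ln K$. Call a set $U\subseteq\mathbb F_p^b$ *$s$-isolated* if each $u\in U$ is the only solution in $U$ of some system of at most $s$ affine equations.

*Proof.* **Step 1: counting monomials.** Fix a prime $p$ dividing $|\Gamma|$. The characters $\chi$ with $\chi^p=1$ form a group isomorphic to $\mathbb F_p^b$, where $b$ is the $p$-rank of $\Gamma$. Some coset of this group contains at least $Np^b/|\Gamma|\ge p^b/K$ of the $\chi_n$. After a translation, these form a set $U\subseteq\mathbb F_p^b$.

The elements of $\mathbb F_p^b$ that are trivial on $H_n$ form a subspace of index at most $|H_n|\le K$. Hence $U$ is $s$-isolated, with $s=\lfloor\kappa/\ln p\rfloor$.

The solution set of the equations $l_1=\dots=l_s=0$ has indicator $\prod_i(1-l_i^{p-1})$. So every function $U\to\mathbb F_p$ is a polynomial of total degree at most $(p-1)s$, with degree at most $p-1$ in each variable. Comparing dimensions gives
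$$\frac1K\le\frac{|U|}{p^b}\le\mathbb P\big(Y_1+\dots+Y_b\le(p-1)s\big), \tag{12}$$
where the $Y_i$ are independent and uniform on $\{0,\dots,p-1\}$.

If $b\ge4s$, Hoeffding's inequality bounds the right side by $e^{-b/8}$. Otherwise $b<4\kappa/\ln2$. In both cases
$$b\le8\kappa. \tag{13}$$

**Step 2: arbitrary groups.** Since (13) holds for every $p$, the group $\Gamma$ is a product of at most $8\kappa$ cyclic groups. It has at most $i^{8\kappa}$ elements of order $i$. Every element of $H=\bigcup_nH_n$ has order at most $K$, so $|H|\le K^{8\kappa+1}$.

The restrictions of $\chi_1,\dots,\chi_N$ to $H$ are linearly independent. Indeed, multiplying a linear relation by $\overline{\chi_n}$ and summing over $H_n$ shows that its $n$-th coefficient is zero. Hence $N\le|H|$, and
$$\ln N\le8\kappa^2+\kappa\le8\left(\kappa+\tfrac1{16}\right)^2.$$
This is the bound for arbitrary groups.

**Step 3: the cost of a large dimension.** From now on $\Gamma=\mathbb Z_p^b$, so that $|U|=N\le p^b$. We may assume that $\kappa\le\psi(N)$. Then
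$$\frac sb\le\frac\kappa{\ln N}\le(\ln N)^{-1/2+o(1)}.$$
By (13), $\ln p\ge(\ln N)/(8\kappa)\ge(\ln N)^{1/2-o(1)}$, so $1/p\le1/\ln N$.

There are $\binom{ps+b}b\le(e(ps+b)/b)^b$ nonnegative integer vectors of length $b$ with sum at most $ps$. Thus (12) gives $1/K\le\big(e(s/b+1/p)\big)^b$, and so
$$\kappa\ge\left(\tfrac12-o(1)\right)b\ln\ln N. \tag{14}$$

**Step 4: the cost of a small dimension.** We show that
$$N\le(4K^3)^{2^s}. \tag{15}$$
Starting from $U_0=U$, we construct $(s-i)$-isolated sets $U_i\subseteq\mathbb F_p^{b-i}$, with densities $\mu_i=|U_i|/p^{b-i}$. We stop when $|U_i|<2K$. This happens for some $i\le s$, because a $0$-isolated set has at most one point.

Suppose that $|U_i|\ge2K$. Let $\omega=e^{2\pi\mathrm i/p}$ and
$$\Phi(v)=\frac1{|U_i|}\sum_{y\in U_i}\omega^{\langle v,y\rangle}.$$
For $u\in U_i$, let $E_u$ be the span of the linear parts of its isolating equations. Then $|E_u|\le p^s\le K$, and orthogonality of characters gives
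$$\sum_{v\in E_u}\Phi(v)\,\omega^{-\langle v,u\rangle}=\frac{|E_u|}{|U_i|}\le\frac12.$$
The term $v=0$ equals 1. So we can choose a nonzero $v_u\in E_u$ with $|\Phi(v_u)|\ge1/(2K)$.

By Parseval's identity, $\sum_v|\Phi(v)|^2=1/\mu_i$. There are therefore at most $4K^2/\mu_i$ possible values of $v_u$, and one value $v$ is chosen by at least a fraction $\mu_i/(4K^2)$ of $U_i$. At least a fraction $1/p$ of those points lie on a single hyperplane $\langle v,y\rangle=\text{const}$.

Let $U_{i+1}$ be this set of points, and identify the hyperplane affinely with $\mathbb F_p^{b-i-1}$. Each point now needs at most $s-i-1$ equations, since $v\in E_u$ is constant on the hyperplane. Moreover,
$$\frac{\mu_{i+1}}{4K^2}\ge\Big(\frac{\mu_i}{4K^2}\Big)^2.$$

Since $\mu_0\ge1/K$ and $p^i\le K$, at the stopping index we have
$$2K>\mu_ip^{b-i}\ge4K^2(4K^3)^{-2^s}\frac NK.$$
This proves (15).

From (15) and $\kappa\le\psi(N)$ we get $2^s\ge(\ln N)^{1/2-o(1)}$. Hence
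$$\kappa\ge s\ln p\ge\frac{s\ln N}b\ge\left(\tfrac12-o(1)\right)\frac{\log_2N\,\ln\ln N}b. \tag{16}$$
Multiplying (14) by (16) eliminates $b$ and gives $\kappa^2\ge(1-o(1))\psi(N)^2$. ∎

For unrestricted probing schemes with $B=M=1$, we leave a gap between the overhead $\ln N/\ln\ln N$ of Theorem 3 and the overhead $e^{(1+o(1))\psi(N)}$ of Theorem 1. Theorem 4 shows that isolating families cannot achieve a polylogarithmic overhead.

## 11 Permutation Routing - Alon-Chung-Graham Theorem

We record the routing result used in Theorem 2 and in the remark after it. Place one token on each vertex of a connected graph $G_0$. In one step, choose a matching, possibly empty, and swap the tokens at the ends of each of its edges. The *routing number* $R$ is the least number of steps in which every permutation of the tokens can be carried out.

**Theorem 5 (Alon, Chung and Graham [18]).** *Every connected graph on $N$ vertices has $R\le3N$. If the graph is $\Delta$-regular and all its nontrivial adjacency eigenvalues have absolute value at most $\lambda<\Delta$, then*
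$$R=O\left(\frac{\Delta^2}{(\Delta-\lambda)^2}\ln^2N\right).$$

## References

[1] I. Bistritz and N. Bambos. Cooperative multi-player bandit optimization. *NeurIPS*, 2020, with supplement.

[2] Y. Tang, Z. Ren and N. Li. Zeroth-order feedback optimization for cooperative multi-agent systems. arXiv:2011.09728.

[3] J. C. Spall. A one-measurement form of simultaneous perturbation stochastic approximation. *Automatica*, 1997.

[4] A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.

[5] S. Bhatnagar, M. C. Fu, S. I. Marcus and I-J. Wang. Two-timescale simultaneous perturbation stochastic approximation using deterministic perturbation sequences. *ACM TOMACS*, 2003.

[6] T. Gou, C. Wang and S. A. Jafar. Aiming perfectly in the dark: blind interference alignment through staggered antenna switching. *IEEE Trans. Signal Processing*, 2011.

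[7] A. Fazeli, A. Vardy and E. Yaakobi. PIR with low storage overhead: coding instead of replication. arXiv:1505.06241.

[8] J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. *STOC*, 2000.

[9] H. Asi and E. Yaakobi. Nearly optimal constructions of PIR and batch codes. arXiv:1701.07206.

[10] Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai. Batch codes and their applications. *STOC*, 2004.

[11] Z. Dvir, P. Gopalan and S. Yekhanin. Matching vector codes. *SIAM J. Computing*, 2011.

[12] A. Bhowmick, Z. Dvir and S. Lovett. New bounds for matching vector families. arXiv:1204.1367.

[13] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.

[14] C. Yuan, Q. Guo and H. Kan. A novel elementary construction of matching vectors. *Information Processing Letters*, 2012.

[15] J. S. Ellenberg and D. Gijswijt. On large subsets of $\mathbb F_q^n$ with no three-term arithmetic progression. *Annals of Mathematics*, 2017.

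[16] R. Meshulam. On subsets of finite abelian groups with no 3-term arithmetic progressions. *J. Combinatorial Theory A*, 1995.

[17] I. S. Reed. A class of multiple-error-correcting codes and the decoding scheme. *IRE Trans. Information Theory*, 1954.

[18] N. Alon, F. R. K. Chung and R. L. Graham. Routing permutations on graphs via matchings. *SIAM J. Discrete Mathematics*, 1994.
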